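\documentclass[letterpaper, journal, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage[noadjust]{cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\bs}{\boldsymbol}

\title{Rate-Distortion Limits for Composite Sources with Many Hidden Subsources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Poor, Song, and Zhang found the rate-distortion function of a memoryless
composite source whose finitely many subsources, hidden from the encoder, carry
separate average-distortion constraints. We study how many subsources their
formula tolerates and what replaces it beyond that number. Our coding theorem
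lets the switch and the constraints vary with the blocklength $n$. It assumes
finite alphabets, a fixed symbol distribution, bounded distortions, nonzero
letter probabilities of the subsources bounded away from zero, and constraints
that form a bounded number of disjoint families. Each expected distortion is
replaced by an entropic value-at-risk, whose confidence level is the fraction
of the block during which new subsources of the given kind keep appearing. In
particular, split each subsource of a finite composite source into $L_n$
equally likely copies with one constraint each. For strictly feasible
distortion levels that require a positive rate, the known formula holds if and
only if $L_n=o(n/\ln n)$. On the scale $n/\ln n$ we obtain the exact transition
from the average-distortion rate to the maximum-distortion rate. If every
letter has a reproduction with zero distortion under all constraints, the
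theorem also shows exactly how a sublinear amount of state information at the
encoder changes the first-order rate.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{composite} source draws each symbol from one of several
subsources, chosen by a random switch \cite[Section~6.1]{berger}. The
subsources may stand for the speakers in a recording, the objects in a scene,
or the users who contribute to a data stream. A small distortion averaged over
the whole stream does not protect any one of them. Liu, Poor, Song, and Zhang
\cite{liu} therefore introduced subsource-dependent fidelity criteria, which
bound the average distortion of the symbols that come from a prescribed set
$\cS_\lambda$ of subsources. The encoder sees the symbols $X$ but not the
switch positions $S$. For a fixed finite family of criteria, the
rate-distortion (RD) function is \cite[Theorem~1]{liu}
\begin{equation}
R^*(D)=\min\bigl\{I(X;Y):\ S\leftrightarrow X\leftrightarrow Y,\
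E[d_\lambda(X,Y)\mid S\in\cS_\lambda]\le D(\lambda)\text{ for all }\lambda\bigr\}.
\label{e:known}
\end{equation}

Formula \eqref{e:known} takes no account of how many criteria there are. If a
subsource is split into a million statistically identical copies, each with its
own guarantee, then $R^*(D)$ does not change. The task of the encoder does
change, since it has to satisfy every copy without knowing which symbols belong
to it. Composite sources with infinitely many subsources are mentioned in
\cite{liu}, but the analysis there is confined to a fixed finite number.

In this paper, we find the limit up to which \eqref{e:known} can be extended
and the optimal rate beyond that limit. Alphabets are finite, and the remaining
conditions are listed in Section~\ref{s:sources}. Our findings are as follows.
\begin{enumerate}
\item The expectation in \eqref{e:known} must be replaced by the entropic
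value-at-risk (EVaR) at a confidence level $\tau\in[0,1]$. Informally, $\tau n$
is the last time at which new subsources of the given kind appear in a block of
length $n$. The EVaR is the mean for $\tau=0$ and the maximum for $\tau=1$.
\item Let every subsource of a finite source be split into $L_n$ equally likely
copies. If the distortion levels are strictly feasible and $R^*(D)>0$, then
\eqref{e:known} remains the optimal rate if and only if $L_n=o(n/\ln n)$. Past
this threshold the RD function need not be convex.
\item Suppose that a helper who knows the states and symbols sends $o(n^\beta)$
bits to the encoder, where $0<\beta<1$, and that zero distortion is possible.
In the split model, this has the same effect on the rate as multiplying the
number of copies by $1-\beta$.
\end{enumerate}

The converse has to turn many individually unlikely and dependent violations
into one likely violation, for an arbitrary code and an arbitrary switch
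distribution. We do this by comparing the probability of a violation with that
of a late first appearance, and by using negative association.

Section~\ref{s:definitions} sets up the problem and Section~\ref{s:results}
states the results. Section~\ref{s:sketch} explains the proof of the coding
theorem, and Section~\ref{s:conclusion} lists what remains open. The appendices
contain the complete proofs.

\subsection{Related Works}

The closest work is \cite{liu}, from which we take the source model and the
fidelity criteria. Its proof of \eqref{e:known} is a reduction to coding with
distortion side information \cite{linder, martinian}, with a fixed number of
constraints. Other studies treat adversarial switches \cite{berger, palaiyanur},
Gaussian mixtures \cite{wang}, and random fields composed of heterogeneous
regions \cite{sinha}. We are not aware of an earlier coding theorem with a
separate guarantee for each of an unbounded number of hidden subsources.

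With a single constraint, fluctuations of the distortion affect only
lower-order terms. Those caused by unobserved variables enter the dispersion
\cite{kostina}, and requiring the block distortion to be bounded surely instead
of in expectation affects the logarithmic redundancy \cite{fan}. In our
setting, fluctuations affect the first-order rate.

The EVaR and its dual representation are due to Ahmadi-Javid \cite{ahmadi}. For
a fixed exponent, an exponential-moment constraint is an $f$-separable
distortion constraint in the sense of Shkel and Verd\'u \cite{shkel}. There the
nonlinear average is part of the problem statement, whereas all our criteria
are arithmetic averages. Worst-case expectations over a divergence ball are
also used in learning to protect unobserved groups \cite{hashimoto}.

That logarithmic sample sizes are critical is familiar from the coupon
collector problem \cite{er61} and the Erd\H{o}s--R\'enyi law of large numbers
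\cite{er70}. In channel coding, the number of users grows with the blocklength
in the many-access model \cite{chen}, and a transition at $n/\ln n$ users was
found by Ravi and Koch \cite{ravi}. Our proofs use negative association
\cite{joagdev, dubhashi}, and rejection sampling from a shared codebook as in
channel simulation \cite{harsha, sriramu}.

\subsection{Notation}

Sequences of length $n$ are written in boldface. For a distribution $Q$ on
$\cX$ and a channel $W$ from $\cX$ to $\cY$, $QW$ is the \emph{joint}
distribution $Q(x)W(y|x)$, and $I(Q,W)$ is its mutual information. We write
$E_g$ for expectation under $g$ and $\KL{\cdot}{\cdot}$ for relative entropy.
Rates are in nats unless stated otherwise. A minimum or infimum over the empty
set is $\infty$.

\section{Definitions}
\label{s:definitions}

\subsection{Sources and Fidelity Criteria}
\label{s:sources}

Fix finite alphabets $\cX$ and $\cY$ and a distribution $P$ that is positive on
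$\cX$. For each $n$, the pairs $(S_1,X_1),\dots,(S_n,X_n)$ are independent
copies of a pair $(S,X)$, where $X\sim P$ and $S$ takes countably many values.
A countable set $\Lambda_n$ indexes the criteria. Criterion $\lambda$ consists
of a set $\cS_\lambda$ of states with $p_\lambda=\Pr[S\in\cS_\lambda]>0$, a
distortion measure $d_\lambda:\cX\times\cY\to[0,\infty)$, and a level
$D(\lambda)\ge0$. The distribution of $(S,X)$ and the criteria may depend on
$n$.

Put $z_\lambda=d_\lambda-D(\lambda)$. Criterion $\lambda$ is
\emph{$\epsilon$-violated} by $(\bs s,\bs x,\bs y)$ if
\begin{equation}
\sum_{i:\,s_i\in\cS_\lambda}\bigl(z_\lambda(x_i,y_i)-\epsilon\bigr)>0 .
\end{equation}
We call $\bs y$ \emph{$\epsilon$-valid} for $(\bs s,\bs x)$ if no criterion is
$\epsilon$-violated.

Let $Q_\lambda$ be the distribution of $X$ given $S\in\cS_\lambda$. The pair
$\theta_\lambda=(Q_\lambda,z_\lambda)$ is the \emph{profile} of $\lambda$.
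Throughout the paper we assume the following, with positive constants $B$,
$\eta$, and $k$ that do not depend on $n$.
\begin{itemize}
\item[(A1)] $|z_\lambda|\le B$, and every $Q_\lambda(x)$ is either $0$ or at
least $\eta$.
\item[(A2)] $\Lambda_n$ can be partitioned into at most $k$ \emph{layers}, in
each of which the sets $\cS_\lambda$ are pairwise disjoint.
\end{itemize}
Both conditions hold for a fixed source with finitely many criteria. If there
is one criterion per subsource, (A2) holds with $k=1$. There is no lower bound
on the probabilities $p_\lambda$. Let $\Theta$ be the closure of the set of all
profiles, over all $n$. By (A1), it is compact.

\subsection{Codes with a Helper}

A code of rate $R$ with $h$ bits of help consists of three maps. The helper
maps $(\bs S,\bs X)$ to one of $2^h$ messages, where $h\ge0$ is an integer. The
encoder maps $\bs X$ and this message to one of at most $e^{nR}$ indices. The
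decoder maps the index to a reproduction $\bs Y\in\cY^n$.

The amount of help is measured against a fixed sequence $b_n$. We allow two
cases: either $b_n=1$ for all $n$, or $1\le b_n\le n$ and $b_n\to\infty$. In
the second case only, we also assume:
\begin{itemize}
\item[(A3)] There is a map $y_0:\cX\to\cY$ with $d_\lambda(x,y_0(x))=0$ for all
$n$, $\lambda$, and $x$.
\end{itemize}

\begin{definition}
A rate $R$ is achievable if there are codes of rate $R$ with $h_n=o(b_n)$ bits
of help such that, for every $\epsilon>0$, the reproduction is $\epsilon$-valid
with probability tending to one. The infimum of the achievable rates is denoted
by $R^\dagger$.
\end{definition}

If $b_n=1$, then $h_n=0$ for large $n$, so there is no helper. If, in addition,
the source and the criteria do not depend on $n$, then $R^\dagger$ is the least
rate of the variable-length codes of \cite{liu}. Indeed, the conversions
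between block codes and variable-length codes in
\cite[Lemma~1 and Appendix~D]{liu} do not depend on the number of criteria.

\subsection{Arrival Times and Entropic Value-at-Risk}

Let $N_\lambda$ be the number of indices $i\le n$ with $S_i\in\cS_\lambda$. If
$N_\lambda>0$, the first such index is the \emph{arrival time} $T_\lambda$.
Define a measure on $\Theta\times[0,1]$ by
\begin{equation}
\nu_n(A)=\sum_{\lambda\in\Lambda_n}
E\bigl[N_\lambda\one{N_\lambda>0,\ (\theta_\lambda,T_\lambda/n)\in A}\bigr].
\end{equation}
It counts the symbols of the criteria that have a given profile and a given
normalized arrival time. By (A2), its total mass is at most $kn$. For
$0<\sigma<1$, criterion $\lambda$ places on $\{\theta_\lambda\}\times[\sigma,1]$
the mass
\begin{equation}
(n-n_\sigma)\,p_\lambda(1-p_\lambda)^{n_\sigma},
\qquad n_\sigma=\lceil\sigma n\rceil-1 .
\label{e:late}
\end{equation}

\begin{definition}
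A set $K\subseteq\Theta\times[0,1]$ is a \emph{limit set} if there is a
subsequence of blocklengths along which
\begin{enumerate}
\item $\liminf\nu_n(A)/b_n>0$ for every open set $A$ that meets $K$; and
\item every point outside $K$ has an open neighborhood $A$ with
$\nu_n(A)/b_n\to0$.
\end{enumerate}
\end{definition}

For a distribution $g$ on $\cX\times\cY$ and a function $z$ on the same set,
the EVaR at confidence level $\tau$ is given by $\rho_0(g,z)=E_g[z]$ and
\begin{equation}
\rho_\tau(g,z)=\sup\Bigl\{E_G[z]:\ \KL{G}{g}<\ln\frac1{1-\tau}\Bigr\},
\qquad 0<\tau\le1 .
\label{e:dual}
\end{equation}
In particular, $\rho_1(g,z)$ is the maximum of $z$ on the support of $g$. From
\eqref{e:dual}, $\rho_\tau$ is non-decreasing in $\tau$ and lower
semicontinuous in $g$. It is shown in \cite{ahmadi} that
\begin{equation}
\rho_\tau(g,z)=\inf_{t>0}\frac1t\ln\frac{E_g[e^{tz}]}{1-\tau},
\qquad 0\le\tau<1 .
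\label{e:primal}
\end{equation}
The inequality in \eqref{e:dual} is non-strict in \cite{ahmadi}; mixing $G$
with $g$ shows that the supremum is the same. Finally, let
\begin{equation}
R_K=\min\bigl\{I(P,W):\ \rho_\tau(QW,z)\le0
\text{ for all }((Q,z),\tau)\in K\bigr\}.
\label{e:RK}
\end{equation}
By lower semicontinuity, the minimum is attained whenever it is finite.

\section{Main Results}
\label{s:results}

\subsection{Coding Theorem}

\begin{theorem}
\label{t:main}
Assume (A1) and (A2), and also (A3) if $b_n\to\infty$. Then
\begin{equation}
R^\dagger=\sup_K R_K ,
\end{equation}
where the supremum is over all limit sets.
\end{theorem}

The supremum is needed because different criteria can be critical at different
blocklengths. For a fixed source with finitely many criteria, \eqref{e:late}
tends to zero. The only limit set is then $\{(\theta_\lambda,0)\}_\lambda$, and
we recover \eqref{e:known}. More generally, only the level $\tau=0$ occurs
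whenever $n\inf_\lambda p_\lambda/\ln n\to\infty$. We show next that this
condition has the right order.

\subsection{A Growing Number of Subsources}

Take a composite source with finitely many subsources $j$, having probabilities
$\pi_j>0$ and distributions $Q_j$. Let subsource $j$ have its own criterion,
with measure $d_j$ and level $D(j)$. In the \emph{split model}, subsource $j$
is replaced at blocklength $n$ by $L_n$ copies. Each copy has probability
$\pi_j/L_n$, distribution $Q_j$, and its own criterion with measure $d_j$ and
level $D(j)$. Conditions (A1) and (A2) hold automatically, and the value
$R^*(D)$ of \eqref{e:known} does not depend on $L_n$.

\begin{theorem}
\label{t:split}
Consider the split model, and assume (A3) if $b_n\to\infty$. Suppose that
$L_n\ln n/n\to\gamma\in[0,\infty]$ and $b_n=n^{\beta+o(1)}$ with
$0\le\beta<1$. Then
\begin{equation}
R^\dagger=\min\bigl\{I(P,W):\ \rho_{\tau_j}(Q_jW,d_j)\le D(j)
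\text{ for all }j\bigr\},
\label{e:split}
\end{equation}
where $\tau_j=\min\{1,(1-\beta)\gamma/\pi_j\}$. If instead $b_n=n$, then
\eqref{e:split} holds with all $\tau_j=0$ when $L_n=o(n)$, and with all
$\tau_j=1$ when $\liminf L_n/n>0$.
\end{theorem}

Without a helper we have $\beta=0$. A copy of subsource $j$ produces
$n\pi_j/L_n$ symbols on average. Once this number is at most $\ln n$, its
average-distortion criterion costs as much rate as a bound on the distortion of
every single symbol. This is so even if the number of symbols per copy tends to
infinity.

\begin{corollary}
\label{c:iff}
Consider the split model without a helper. Suppose that $R^*(D)>0$ and that
some channel $W$ satisfies $E_{Q_jW}[d_j]<D(j)$ for all $j$. Then
$R^\dagger=R^*(D)$ if $L_n=o(n/\ln n)$, and $R^\dagger>R^*(D)$ otherwise.
\end{corollary}

\begin{example}
Let $L_n$ equally likely subsources all produce fair bits, and require Hamming
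distortion at most $D\in(0,1)$ for each of them. Suppose that there is no
helper and that $L_n\ln n/n\to\gamma\in(0,1)$. Let $q\in(0,D)$ solve
\begin{equation}
D\ln\frac Dq+(1-D)\ln\frac{1-D}{1-q}=\ln\frac1{1-\gamma}.
\label{e:q}
\end{equation}
By \eqref{e:dual}, the constraint in \eqref{e:split} is $\Pr[X\ne Y]\le q$.
Hence $R^\dagger=1-H_2(\min\{q,1/2\})$ bits, where $H_2$ is the binary entropy
function in bits. For $D=1/2$, formula \eqref{e:known} gives zero, whereas
\begin{equation}
R^\dagger=1-H_2\Bigl(\frac{1-\sqrt{\gamma(2-\gamma)}}{2}\Bigr)\ \text{bits}.
\end{equation}
This is about $0.645$ bits at $\gamma=1/2$. For $\gamma\ge1$, the rate is one
bit for every $D<1$.

For $0<\gamma<1$, \eqref{e:q} implies $q\le D(1-\gamma)^{1/D}$. As a function
of $D$, the rate therefore has zero slope at $D=0$, although it is below one
bit for every $D>0$. It is not convex, so the convexity statement of
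\cite[Corollary~5]{liu} does not extend to this regime either.
\end{example}

\subsection{A Fixed Source with Infinitely Many Subsources}

Now let the source and the criteria be independent of $n$. Let the states be
$s=1,2,\dots$, with probabilities $p_s>0$ and one criterion each. Define
$R^*(D)$ by \eqref{e:known}, with infinitely many constraints. For a profile
$\theta=(Q,z)$, let $R_\theta$ be the same minimum under the additional
constraint that $z\le0$ on the support of $QW$.

\begin{theorem}
\label{t:countable}
For such a source satisfying (A1), the following hold.
\begin{enumerate}
\item Without a helper, $R^\dagger\ge R_\theta$ for every subsequential limit
$\theta$ of the profiles $\theta_s$. If $\theta_s\to\theta$, then
$R^\dagger=R_\theta$.
\item Assume (A3) and $\theta_s\to\theta$, and let $p_ss^{1/\beta}$ be bounded
away from $0$ and $\infty$ for some $0<\beta<1$. Then $R^\dagger=R_\theta$ if
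$b_n=n^\beta$, and $R^\dagger=R^*(D)$ if $b_n/n^\beta\to\infty$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\cY=\cX$ with Hamming distortion, $\sup_sD(s)<1$, and $Q_s(x)\ge\eta$ for
all $s$ and $x$. Every subsequential limit of the profiles forces $Y=X$.
Without a helper, $R^\dagger$ therefore equals the entropy $H(X)$, however fast
the probabilities $p_s$ decay.
\end{example}

\section{Proof Sketch of the Coding Theorem}
\label{s:sketch}

Suppose that the reproduction is generated by a memoryless channel $W$. A
criterion that receives $r$ symbols is violated with probability roughly $M^r$,
where $M=\inf_{t>0}E_{QW}[e^{t(z-\epsilon)}]$. The probability that all $r$
symbols fall in the last fraction $1-\tau$ of the block is roughly
$(1-\tau)^r$. A violation is thus about as likely as an arrival after time
$(1-M)n$. If arrivals stop at time $\tau n$, violations disappear when
$M<1-\tau$. By \eqref{e:primal}, this is the EVaR constraint.

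For the direct part, we use this comparison to show that the violated criteria
contain $o(b_n)$ symbols on average. Listing their positions could cost the
helper a further logarithmic factor. We show instead that an output of $W$ is
valid with probability $e^{-o(b_n)}$. The encoder forms a list of independent
candidates, and the helper points to a valid one.

For the converse, the joint type of $(\bs X,\bs Y)$ has mutual information at
most about $R$. If $R<R_K$, this type breaks one of the constraints in
\eqref{e:RK}. Given the symbols, the states are still independent. We bound the
violation probability of each criterion from below by a multiple of its late
mass \eqref{e:late}. Negative association then shows that a candidate is valid
with probability at most $e^{-cb_n}$, and $o(b_n)$ bits of help cannot make up
for this.

\section{Conclusion}
\label{s:conclusion}

Under (A1) and (A2), and (A3) when a helper is present, the RD function for
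many hidden subsources is determined by EVaR constraints whose confidence
levels are normalized arrival times. For equally likely copies and
non-degenerate distortion levels, the formula of \cite{liu} extends to
$o(n/\ln n)$ subsources and no further. We have not treated criteria with
unrestricted overlaps, continuous alphabets, or helpers of positive rate.

\appendices

\section{Proof of Theorem~\ref{t:main}}

We begin with a compactness fact.

\begin{lemma}
\label{l:limit}
Every subsequence of blocklengths has a further subsequence with a limit set.
Every limit set $K$ is closed. A compact set disjoint from $K$ has an open
neighborhood $A$ with $\nu_n(A)=o(b_n)$ along the subsequence that defines $K$.
\end{lemma}

\begin{IEEEproof}
By a diagonal argument, we can make $\nu_n(A)/b_n$ converge in $[0,\infty]$ for
every $A$ in a countable base of $\Theta\times[0,1]$. The complement of the
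union of the base sets with limit zero is a limit set. The complement of any
limit set is open by definition, and the last claim follows by taking a finite
subcover.
\end{IEEEproof}

Whenever a limit set is fixed below, $n$ runs through its subsequence.

\subsection{Direct Part}

Fix a limit set $K$, a rate $R>R_K$, and $\epsilon\in(0,1)$. Choose $W$
satisfying the constraints in \eqref{e:RK} with $I(P,W)<R$.

If $b_n\to\infty$, we can also arrange that $W(y_0(x)|x)>0$ for all $x$, by
mixing $W$ with a small multiple of the deterministic channel $y_0$. By (A3),
$y_0(x)$ minimizes $z(x,\cdot)$ for every profile in $\Theta$. The mixing
therefore increases neither $E_{QW}[e^{tz}]$ for $t>0$ nor $\rho_1(QW,z)$, and
the constraints remain satisfied.

Let $\bs Y$ be the output of the memoryless channel $W^n$ with input $\bs X$.
Let $V$ be the set of $\epsilon$-violated criteria, and put
$N(V)=\sum_{\lambda\in V}N_\lambda$.

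\begin{lemma}
\label{l:few}
$E[N(V)]=o(b_n)$.
\end{lemma}

\begin{IEEEproof}
Since $\Theta$ is compact, it suffices to find, for each
$\theta=(Q,z)\in\Theta$, a neighborhood $U$ such that the criteria with
profiles in $U$ contribute $o(b_n)$.

Suppose first that no point of $K$ has profile $\theta$. Lemma~\ref{l:limit},
applied to $\{\theta\}\times[0,1]$, gives a neighborhood $U$ with
$\nu_n(U\times[0,1])=o(b_n)$, and this mass bounds the contribution.

Otherwise, let $\tau$ be the largest number with $(\theta,\tau)\in K$. If
$\tau=1$, then $z\le0$ on the support of $QW$. By (A1), a profile $(Q',z')$
close enough to $\theta$ has the same support of $Q'$ as $Q$, and
$z'\le z+\epsilon$. A criterion with such a profile is almost surely not
$\epsilon$-violated.

If $\tau<1$, then \eqref{e:primal} gives $t>0$ with
$E_{QW}[e^{t(z-\epsilon)}]<1-\tau$. Choose $M$ and $\sigma$ such that
\[
E_{QW}[e^{t(z-\epsilon)}]<M<1-\sigma<1-\tau .
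\]
By continuity and Lemma~\ref{l:limit}, there is a neighborhood $U$ such that
$E_{Q'W}[e^{t(z'-\epsilon)}]\le M$ for $(Q',z')\in U$ and
$\nu_n(U\times[\sigma,1])=o(b_n)$. Let $\theta_\lambda\in U$ and
$p=p_\lambda$. Given $N_\lambda$, the pairs $(X_i,Y_i)$ with
$S_i\in\cS_\lambda$ are independent with distribution $Q_\lambda W$. The
Chernoff bound gives
\begin{equation}
E[N_\lambda\one{\lambda\in V}]\le E[N_\lambda M^{N_\lambda}]
=npM(1-p+pM)^{n-1}\le np\bigl(1-(1-M)p\bigr)^n .
\label{e:chernoff}
\end{equation}
Since $1-M>\sigma$, there is $p_0>0$ such that $1-(1-M)p\le(1-p)^\sigma$ for
$p\le p_0$. For such $p$, and because $n_\sigma<\sigma n$, the right side of
\eqref{e:chernoff} is at most $(1-\sigma)^{-1}$ times \eqref{e:late}. These
criteria contribute at most $(1-\sigma)^{-1}\nu_n(U\times[\sigma,1])=o(b_n)$.
By (A2), the criteria with $p>p_0$ contribute at most $kne^{-(1-M)p_0n}=o(1)$.
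\end{IEEEproof}

Let $v_0(\bs s,\bs x)$ be the $W^n(\cdot|\bs x)$-probability of the set of
words that are $\epsilon$-valid for $(\bs s,\bs x)$.

\begin{lemma}
\label{l:valid}
$b_n^{-1}\ln v_0(\bs S,\bs X)\to0$ in probability.
\end{lemma}

\begin{IEEEproof}
If $b_n=1$, then $E[1-v_0]\le E[N(V)]\to0$. Suppose that $b_n\to\infty$, and
condition on $(\bs S,\bs X)=(\bs s,\bs x)$. At most $kn$ criteria have
$N_\lambda>0$. Let $\omega$ be the smallest positive entry of $W$.

Obtain $\bs Y'$ from $\bs Y$ by writing $y_0(x_i)$ at every position that
belongs to a criterion in $V$. The criteria in $V$ now have zero distortion,
and no distortion has increased. Thus $\bs Y'$ is always $\epsilon$-valid, and
the data processing inequality gives
\[
-\ln v_0\le\KL{P_{\bs Y'}}{W^n(\cdot|\bs x)}
=E[-\ln W^n(\bs Y'|\bs x)]-H(\bs Y').
\]
At most $N(V)$ letters have changed, and $\bs Y'$ is a function of $\bs Y$.
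Therefore
\begin{align*}
-\ln v_0&\le H(\bs Y)-H(\bs Y')+E[N(V)]\ln(1/\omega)\\
&=H(\bs Y|\bs Y')+E[N(V)]\ln(1/\omega)
\le H(V)+E[N(V)]\ln(|\cY|/\omega).
\end{align*}
Let $f_\lambda=\Pr[\lambda\in V]$. This event depends on $N_\lambda$ letters,
so $f_\lambda$ is zero or at least $\omega^{N_\lambda}$. Hence
\[
H(V)\le\sum_\lambda f_\lambda\ln\frac e{f_\lambda}
\le\sum_\lambda f_\lambda N_\lambda\ln\frac e\omega
=E[N(V)]\ln\frac e\omega .
\]
Averaging over $(\bs s,\bs x)$ and using Lemma~\ref{l:few}, we get
$E[-\ln v_0]=o(b_n)$. Markov's inequality completes the proof.
\end{IEEEproof}

We now construct the code. Let $P_Y$ be the output distribution of $W$ for the
input $P$, and fix $R'$ with $I(P,W)<R'<R$. Call $\bs y$ \emph{admissible} for
$\bs x$ if $W^n(\bs y|\bs x)\le e^{nR'}P_Y^n(\bs y)$. Let $v(\bs s,\bs x)$ be
the $W^n(\cdot|\bs x)$-probability of the words that are both admissible and
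$\epsilon$-valid.

By the Chernoff and Markov inequalities, there is $c>0$ such that
$v\ge v_0-e^{-cn}$ with probability tending to one. By Lemma~\ref{l:valid} and
$b_n\le n$, also $v_0\ge e^{-cn/2}$ with probability tending to one. Hence
$v/v_0\to1$ and
\begin{equation}
b_n^{-1}\ln v(\bs S,\bs X)\to0\quad\text{in probability}.
\label{e:v}
\end{equation}

Draw independent words $\bs Y(1),\bs Y(2),\dots$ from $P_Y^n$ and independent
marks $\xi_1,\xi_2,\dots$ uniform on $[0,1]$. The codebook consists of the
first $\lfloor e^{nR}\rfloor$ words. Word $l$ is \emph{accepted} for $\bs x$ if
it is admissible and
\[
\xi_l\le\frac{W^n(\bs Y(l)|\bs x)}{e^{nR'}P_Y^n(\bs Y(l))}.
\]
The helper finds the first accepted word that is $\epsilon$-valid and sends its
rank among the accepted words, using $h=\lfloor\epsilon b_n\rfloor$ bits. The
encoder can list the accepted words from $\bs x$, and it sends the index of the
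selected one. If the rank or the index is out of range, a default value is
sent.

Given $(\bs s,\bs x)$, each word is accepted and $\epsilon$-valid with
probability $e^{-nR'}v$. If $v>0$, the successive accepted words are
independent, and each is $\epsilon$-valid with probability at least $v$. The
conditional failure probability is therefore at most
\[
\exp\bigl(-\lfloor e^{nR}\rfloor e^{-nR'}v\bigr)+(1-v)^{2^h}.
\]
By \eqref{e:v}, the first term tends to zero in probability. So does the
second: if $b_n=1$ then $v\to1$, and if $b_n\to\infty$ then $2^hv\to\infty$. By
bounded convergence, the failure probability tends to zero, and it does so for
some deterministic choice of the words and marks.

Finally, let $R>\sup_KR_K$. Let $e_n(\epsilon)$ be the least probability that
the reproduction is not $\epsilon$-valid, over all codes of rate $R$ with
$\lfloor\epsilon b_n\rfloor$ bits of help. By Lemma~\ref{l:limit} and the
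construction above, every subsequence has a further subsequence along which
$e_n(\epsilon)\to0$. Thus $e_n(\epsilon)\to0$ for every $\epsilon\in(0,1)$. If
$\epsilon_n\to0$ slowly enough, then $e_n(\epsilon_n)\to0$, and so $R$ is
achievable.

\subsection{Converse Part}

This part does not use (A3). We need the following facts on negatively
associated (NA) random variables \cite{joagdev, dubhashi}. Indicators of
disjoint events are NA. A union of independent NA families is NA.
Non-decreasing functions of disjoint subfamilies of an NA family are NA. If
$\{Z_\lambda\}$ is NA, then
\begin{equation}
\Pr[Z_\lambda\le0\text{ for all }\lambda]\le\prod_\lambda\Pr[Z_\lambda\le0].
\label{e:na}
\end{equation}
This extends to countable families by taking limits. Multiplying all members of
an NA family by the same real number also preserves NA. For a negative number,
this is because two functions have the same covariance as their negatives.

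\begin{lemma}
\label{l:exclude}
Let $K$ be a limit set, $((Q,z),\tau)\in K$, and $\rho_\tau(QW,z)>0$. There are
$\epsilon,\delta,c>0$ such that, for all large $n$ in the subsequence and all
$(\bs x,\bs y)$ whose joint type is within $\delta$ of $PW$ in the maximum
norm,
\[
\Pr[\bs y\text{ is $\epsilon$-valid for }(\bs S,\bs x)\mid\bs X=\bs x]
\le e^{-cb_n}.
\]
\end{lemma}

\begin{IEEEproof}
Put $g=QW$. If $\tau=0$, let $G=g$. If $\tau>0$, use \eqref{e:dual} to choose
$G$ and $\tau_0<\tau$ with $E_G[z]>0$ and $\KL Gg=-\ln(1-\tau_0)$. In both
cases, set $\epsilon=E_G[z]/3$ and $w=z-2\epsilon$, so that $E_G[w]=\epsilon$.

Let $\delta\le\epsilon$ be small, and let $U$ be the set of profiles at
distance less than $\delta$ from $(Q,z)$ in the maximum norm. We consider only
criteria with $\theta_\lambda\in U$, and all probabilities are conditional on
$\bs X=\bs x$. Define
\[
Z_\lambda=\sum_{i=1}^nw(x_i,y_i)\one{S_i\in\cS_\lambda}.
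\]
Since $z_\lambda-\epsilon\ge w$, criterion $\lambda$ is $\epsilon$-violated
whenever $Z_\lambda>0$. The states are conditionally independent, and the
weight $w(x_i,y_i)$ does not depend on $\lambda$. By the facts above, the
$Z_\lambda$ in one layer are NA. It therefore suffices to prove
\begin{equation}
\prod_{\lambda:\,\theta_\lambda\in U}\Pr[Z_\lambda\le0]\le e^{-c'b_n}
\label{e:product}
\end{equation}
for some $c'>0$. Indeed, the product over one of the $k$ layers is then at most
$e^{-c'b_n/k}$, and \eqref{e:na} applies to that layer.

Let $J$ be the joint type of $(\bs x,\bs y)$, and put $m=m_\lambda=np_\lambda$.
For $a=(x,y)$, let $C_a$ count the positions with $(x_i,y_i)=a$ and
$S_i\in\cS_\lambda$. The $C_a$ are independent binomial variables, with
$n_a=nJ(a)$ trials and success probability
$\alpha_a=p_\lambda Q_\lambda(x)/P(x)$. Their means are $mg_\lambda(a)$, where
\[
g_\lambda(a)=J(a)Q_\lambda(x)/P(x).
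\]
As $\delta\to0$, $g_\lambda$ tends to $g$ uniformly in $\lambda$ and $J$. Also,
$Z_\lambda=\sum_aw(a)C_a$.

\emph{Case $\tau=0$.} Since $E_g[w]>0$, there are $t,c_1>0$ with
$\sum_ag(a)(1-e^{-tw(a)})>c_1$. For small $\delta$, the same holds for every
$g_\lambda$. Therefore
\[
\Pr[Z_\lambda\le0]\le E[e^{-tZ_\lambda}]
=\prod_a\bigl(1-\alpha_a(1-e^{-tw(a)})\bigr)^{n_a}\le e^{-c_1m_\lambda}.
\]
The sum of the $m_\lambda$ is $\nu_n(U\times[0,1])$. For large $n$, this is at
least a positive multiple of $b_n$, because $U\times[0,1]$ is open and meets
$K$. This proves \eqref{e:product}.

\emph{Case $\tau>0$.} Fix $\sigma\in(\tau_0,\tau)$. We claim that, for small
$\delta$, some $c_1>0$, and large $n$,
\begin{equation}
\Pr[Z_\lambda>0]\ge c_1me^{-\sigma m}\qquad\text{whenever }m\le n^{1/3}.
\label{e:lower}
\end{equation}
Let $(r_a)$ be non-negative integers that are at most $n^{1/3}$ and vanish
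outside the support of $G$. On that support $W(y|x)>0$, so $n_a$ is at least a
positive multiple of $n$ if $\delta$ is small. Hence $r_a^2/n_a\to0$ there.
Moreover, $n\alpha_a^2\to0$ uniformly for all $a$. The bounds
$\binom lr\ge(1-r/l)^rl^r/r!$ and $1-\alpha\ge e^{-\alpha-\alpha^2}$ for
$\alpha\le1/2$ then give, for large $n$,
\begin{equation}
\Pr[C_a=r_a\text{ for all }a]\ge\frac12\prod_a
e^{-mg_\lambda(a)}\frac{(mg_\lambda(a))^{r_a}}{r_a!}.
\label{e:poisson}
\end{equation}

For large $m$, take $r_a=\lfloor(1-\tau_0)mG(a)\rfloor$. Then
$\sum_aw(a)r_a=(1-\tau_0)\epsilon m+O(1)>0$. By Stirling's formula, the
logarithm of the right side of \eqref{e:poisson} is
$m\psi(g_\lambda)+O(\ln m)$, uniformly for $g_\lambda$ near $g$, where
\[
\psi(f)=-\sum_af(a)+(1-\tau_0)\sum_{a:\,G(a)>0}G(a)
\ln\frac{ef(a)}{(1-\tau_0)G(a)}.
\]
By the choice of $\tau_0$,
\[
\psi(g)=-1+(1-\tau_0)\bigl(1-\ln(1-\tau_0)-\KL Gg\bigr)=-\tau_0 .
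\]
For small $\delta$, we thus have $\psi(g_\lambda)\ge-(\tau_0+\sigma)/2$. This
proves \eqref{e:lower} for $m$ above a constant $m_0$.

For $m\le m_0$, choose $a^*$ in the support of $G$ with $w(a^*)>0$, and take
$r_{a^*}=1$ and all other $r_a=0$. The right side of \eqref{e:poisson} is then
at least a positive multiple of $m$. This completes the proof of
\eqref{e:lower}.

By \eqref{e:late},
$\nu_n(U\times[\sigma,1])\le e\sum_\lambda m_\lambda e^{-\sigma m_\lambda}$.
For large $n$, the left side is at least a positive multiple of $b_n$, because
$U\times(\sigma,1]$ is open and meets $K$. The terms with $m_\lambda>n^{1/3}$
add up to at most $kne^{-\sigma n^{1/3}}=o(1)$. By \eqref{e:lower},
$\sum_\lambda\Pr[Z_\lambda>0]$ is therefore at least a positive multiple of
$b_n$, and \eqref{e:product} follows.
\end{IEEEproof}

Now let $K$ be a limit set, let $0\le R<R_K$, and consider any codes of rate
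$R$ with $h_n=o(b_n)$ bits of help. The set $\{PW:I(P,W)\le R\}$ is compact,
and Lemma~\ref{l:exclude} applies to each of its members. A finite subcover
yields an open set $\mathcal O$ containing it, and constants $\epsilon,c>0$,
such that the conclusion of the lemma holds for every joint type in
$\mathcal O$. By compactness again, there is $\zeta>0$ such that $\mathcal O$
contains every joint distribution whose first marginal is within $\zeta$ of $P$
and whose mutual information is at most $R+\zeta$.

For a fixed word $\bs y$, the joint type of $(\bs X,\bs y)$ has mutual
information above $R+\zeta$ with probability at most
$(n+1)^{|\cX||\cY|}e^{-n(R+\zeta)}$, by the method of types \cite{csiszar}.
There are at most $e^{nR}$ codewords, and the type of $\bs X$ converges to $P$.
Hence the joint type of $\bs X$ and its reproduction lies in $\mathcal O$ with
probability tending to one.

For a given $\bs x$, the code can output at most $2^{h_n}$ different words, one
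for each message of the helper. A union bound over those whose joint type with
$\bs x$ lies in $\mathcal O$ gives
\begin{equation}
\Pr[\text{the reproduction is $\epsilon$-valid}]\le2^{h_n}e^{-cb_n}+o(1).
\end{equation}
Along the subsequence, the right side tends to $e^{-c}$ if $b_n=1$ and to $0$
if $b_n\to\infty$. Thus $R$ is not achievable, and $R^\dagger\ge R_K$.

\section{Proofs of Theorem~\ref{t:split} and Corollary~\ref{c:iff}}

\subsection{Theorem~\ref{t:split}}

Here $\Theta$ consists of the finitely many profiles
$\theta_j=(Q_j,d_j-D(j))$. The copies of subsource $j$ have total mass
$n\pi_j\ge\pi_jb_n$. By Lemma~\ref{l:limit}, every limit set meets
$\{\theta_j\}\times[0,1]$. For $0<\sigma<1$, \eqref{e:late} shows that these
copies place on $\{\theta_j\}\times[\sigma,1]$ the mass
\begin{equation}
\pi_j(n-n_\sigma)(1-\pi_j/L_n)^{n_\sigma}.
\label{e:copies}
\end{equation}

If $\gamma=0$, this decays faster than any power of $n$. If $\gamma>0$, then
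$L_n\to\infty$, and \eqref{e:copies} equals $n^{1-\sigma\pi_j/\gamma+o(1)}$.
After division by $b_n=n^{\beta+o(1)}$, it tends to infinity for
$\sigma<\tau_j$ and to zero for $\sigma>\tau_j$. If $b_n=n$, the ratio tends to
zero when $L_n=o(n)$, and it stays bounded away from zero when
$\liminf L_n/n>0$.

By Lemma~\ref{l:limit}, in every limit set the largest time paired with
$\theta_j$ is $\tau_j$. If several subsources share a profile, it is the
largest of their values $\tau_j$. Since $\rho_\tau$ is non-decreasing in
$\tau$, Theorem~\ref{t:main} gives \eqref{e:split}.

\subsection{Corollary~\ref{c:iff}}

If $L_n=o(n/\ln n)$, apply Theorem~\ref{t:split} with $\gamma=0$. Otherwise,
$L_n\ln n/n\to\gamma\in(0,\infty]$ along a subsequence. The computation above
then gives a limit set $K$ for which $R_K$ is the minimum in \eqref{e:split},
with all $\tau_j>0$. We have $R^\dagger\ge R_K\ge R^*(D)$.

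Suppose that $R_K=R^*(D)$, and let $W$ attain $R_K$. Then $W$ is also optimal
in \eqref{e:known}. By strict feasibility, there are Lagrange multipliers
$t_j\ge0$ such that $W$ minimizes $I(P,W)+\sum_jt_jE_{Q_jW}[d_j]$, and
$E_{Q_jW}[d_j]=D(j)$ whenever $t_j>0$. Let $P_Y$ be the output distribution of
$W$. Minimizing over the channel with $P_Y$ held fixed gives the usual form
\begin{equation}
W(y|x)\propto P_Y(y)
\exp\Bigl(-\sum_jt_j\frac{Q_j(x)}{P(x)}d_j(x,y)\Bigr).
\label{e:gibbs}
\end{equation}
In particular, $W(y|x)>0$ whenever $P_Y(y)>0$.

If $t_j>0$, then $\rho_{\tau_j}(Q_jW,d_j)\le D(j)=E_{Q_jW}[d_j]$. By
\eqref{e:dual} and $\tau_j>0$, this forces $d_j$ to be constant on the support
of $Q_jW$. Hence the exponent in \eqref{e:gibbs} does not depend on $y$ in the
support of $P_Y$. It follows that $W(\cdot|x)=P_Y$ for all $x$, and so
$R^*(D)=0$. This is a contradiction.

\section{Proof of Theorem~\ref{t:countable}}

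A fixed subsource $s$ has total mass $np_s\ge p_sb_n$, and its late mass
\eqref{e:late} tends to zero for every $\sigma\in(0,1)$. Thus every limit set
contains all the points $(\theta_s,0)$. A profile that is not a subsequential
limit of $(\theta_s)$ has a neighborhood containing $\theta_s$ for only
finitely many $s$. Hence every other point of a limit set has a subsequential
limit as its profile. If $\theta_s\to\theta$, the monotonicity of $\rho_\tau$
now gives $R_K\le R_\theta$ for every limit set $K$.

For the first part, let $b_n=1$ and $\theta_{s_l}\to\theta$ with
$s_l\to\infty$. Consider the blocklengths $n=\lceil1/p_{s_l}\rceil$. Along
them, the late mass \eqref{e:late} of subsource $s_l$ tends to
$(1-\sigma)e^{-\sigma}>0$ for every $\sigma\in(0,1)$. A limit set $K$ along a
further subsequence therefore contains $(\theta,1)$, and
$R^\dagger\ge R_K\ge R_\theta$. Together with the preceding paragraph, this
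proves the first part.

For the second part, fix $\sigma\in(0,1)$. The terms \eqref{e:late} are
bounded, so those with $s\le n^\beta$ sum to $O(n^\beta)$. For $s>n^\beta$ we
have $np_s=O(1)$, so the terms are of exact order $np_s$, and their sum is of
exact order $n^\beta$. Thus $\nu_n(\Theta\times[\sigma,1])$ is of exact order
$n^\beta$.

If $b_n=n^\beta$, Lemma~\ref{l:limit} shows that every limit set meets
$\Theta\times[\sigma,1]$ for every $\sigma<1$. It therefore contains
$(\theta,1)$, and $R^\dagger=R_\theta$. If $b_n/n^\beta\to\infty$, all points
of every limit set have $\tau=0$. The mean constraint for $\theta$ follows from
those for the $\theta_s$ by continuity, and hence $R^\dagger=R^*(D)$.

\end{document}
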